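\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A sharp accuracy barrier for Langevin schemes with one evaluation of a superlinear drift per step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

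\begin{abstract}
Tamed schemes sample from Gibbs measures with superlinear drifts using one drift evaluation per step. With the cut-off taming of Ju, Li and Wang, the taming error is smaller than any power of the step size $h$, and the relative entropy error of the sampler is $O(h^{2-\epsilon})$. We determine how small the long-time error can be at this cost. The dimension $d$ is fixed. The potential $U$ is smooth, satisfies $|\nabla^2U|\le C(1+|\nabla U|)$, and has an inward drift of at least linear and at most polynomial growth. The error is taken in the worst case over small smooth perturbations and rigid motions of $U$. With the Gaussian increments of the Euler scheme, no consistent taming of the drift has error $o(h^2)$. For every diffusively scaled Markov update that evaluates the drift only at the current point, the error is at least $\exp(-m((1+o(1))/\sqrt{dh}))$, where $m(L)$ is the lowest energy at which $|\nabla U|$ reaches $L$. This bound is sharp. A cut-off at level $1/\sqrt{dh}$ combined with a velocity jump step attains it, also with random batches of bounded noise. For the double-well potential, the optimal error is $\exp(-(\frac14+o(1))(dh)^{-2/3})$. Moreover, every scheme attaining the bound has, in the limit and after local averaging, exponential step lengths and no taming below this level.
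\end{abstract}

\section{Introduction}\label{sec:intro}

Discretized stochastic differential equations (SDEs) are a basic tool for sampling in statistics, machine learning and molecular simulation. Most of the cost of a step lies in evaluating the drift, so the most widely used schemes evaluate it once, often through a random batch. When the drift grows superlinearly, the Euler--Maruyama scheme is unstable \cite{HJK11}. Taming restores stability without further evaluations \cite{HJK12,Sab13,BDMS19}. It is then natural to ask how accurate a sampler of this cost can be.

Consider the overdamped Langevin equation in $\R^d$,
\begin{equation}\label{eq:sde}
dX(t)=b(X(t))\,dt+\sqrt2\,dW_t,\qquad b=-\nabla U,
\end{equation}
with invariant measure $\pi\propto e^{-U}$. A general inverse temperature $\beta$ is covered by replacing $(U,h)$ with $(\beta U,h/\beta)$. Given an unbiased estimate $b^\xi$ of $b$, Ju, Li and Wang \cite{JLW} proposed the tamed stochastic gradient Langevin dynamics (T-SGLD)
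\begin{equation}\label{eq:tsgld}
X_{k+1}=X_k+h\,b^{\xi_k,h}(X_k)+\sqrt{2h}\,\zeta_k,\qquad
b^{\xi,h}=\frac{b^\xi}{1+\psi(\gamma h^\alpha|b^\xi|)}.
\end{equation}
Here $\zeta_k\sim N(0,I)$, $\alpha\in(0,1/2]$, and the cut-off function $\psi$ vanishes on $[0,1]$. The drift is changed only where it is large, so the taming error is $O(h^q)$ for every $q$ \cite[Lemma 3.5]{JLW}. The errors from the time discretization and from the random batch remain. Under a log-Sobolev inequality and a warm start, the total error in relative entropy is $O(h^{2-\epsilon})$, uniformly in time \cite[Theorem 4.1]{JLW}.

This leaves a wide gap between the taming error and the total error. It also leaves open whether the taming error is unavoidable, since an update rule of a different form might need no threshold at all.

In this paper, we settle both questions for the long-time error. We consider all Markov updates whose increment has a law depending only on $X_k$ and $b^{\xi_k}(X_k)$, subject to the diffusive scaling that makes $h$ the time step. No regularity, symmetry or reversibility is assumed. We fix the dimension and a potential $U$ satisfying Assumption \ref{ass:U}, which is a slight strengthening of the drift conditions in \cite{JLW}. The error $\cE_h$ of a scheme is its worst long-time error over small smooth perturbations and rigid motions of $U$. The answer is expressed through
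\begin{equation}\label{eq:m}
L_h:=\frac1{\sqrt{dh}},\qquad m(L):=\min\big\{U(x)-\min U:\ |b(x)|\ge L\big\}.
\end{equation}
The following statements hold both for the squared Hellinger distance and for the relative entropy.
\begin{enumerate}[(i)]
\item If the Gaussian increment in \eqref{eq:tsgld} is kept, then $\cE_h\ge ch^2$ for every consistent taming rule (Theorem \ref{thm:gauss}).
\item For every update rule and every $\theta>1$, one has $\cE_h\ge e^{-m(\theta L_h)}$ for small $h$ (Theorem \ref{thm:lower}). This is the main result.
\item One explicit scheme has $\cE_h\le e^{-m(\theta L_h)}$ for every $\theta<1$ and small $h$. It uses a cut-off with $\alpha=1/2$ and $\gamma=\sqrt d$, and it allows batches with bounded noise (Theorem \ref{thm:upper}).
\item Any scheme with the property in (iii) has, in the limit and after local averaging, exponentially distributed step lengths, and it leaves drifts of size below $L_h$ untamed (Theorem \ref{thm:rigid}).
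\end{enumerate}
For the double-well drift $b(x)=x-|x|^2x$ from the experiments in \cite{JLW}, the optimal error is therefore
\[
\exp\Big(-\big(\tfrac14+o(1)\big)(dh)^{-2/3}\Big).
\]
So, of the three errors in T-SGLD, the discretization error and the batch error can be removed from the long-time law, and the taming error cannot. The cut-off and the endpoint $\alpha=1/2$ are both forced by optimality.

\paragraph{Related work}
For Lipschitz drifts, relative entropy bounds of order $h^2$ were proved in \cite{MFWB22,LW22}. For superlinear drifts, see \cite{JLW,LSZ25,LN26}, and see \cite{ZC26} for the bias caused by taming a stochastic gradient. For kinetic Langevin equations, \cite{CCHT26} shows that a step-size dependent modification of the potential changes the Gibbs measure by a stretched-exponentially small amount, before time discretization.

The lower bounds on the stationary bias that we know of concern particular schemes. They come from error expansions \cite{TT90,VZT16} or from oscillatory targets adapted to the step size \cite{CCLZ26}. With access to derivatives of the drift, modified Euler schemes reach any polynomial order for the invariant measure \cite{AVZ14}. With several queries per step, rejection sampling gives high-accuracy guarantees from light-tailed stochastic gradients \cite{CCDR26}. The lower bounds in \cite{CCDR26} are caused by the gradient noise, whereas ours hold for exact gradients. We are not aware of an earlier quantitative lower bound for the whole class in (ii).

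The scheme in (iii) is built from known ideas. Velocity jump processes preserve $\pi$ exactly and can be simulated from stochastic gradients when the jump rates have a known bound \cite{BFR19,MRZ20}. Approximate versions that do without such a bound appear in \cite{PGCP17,FGNR24}. Encoding the drift in the sign of a symmetric increment is the idea behind the Barker proposal and the skew-symmetric schemes \cite{LZ22,ILVZ26}. The role of the scheme here is to show that the constant in (ii) cannot be improved. The proof of (ii) is a quantitative form of the classical fact that a scalar first-order null Lagrangian is affine in the gradient \cite{BCO81}.

\medskip
Section \ref{sec:scheme} defines the schemes and their error. Section \ref{sec:lower} proves the lower bounds and describes the optimal schemes. Section \ref{sec:upper} proves the matching upper bound. Section \ref{sec:discussion} discusses the scope of the results, and the Appendix contains a mixing estimate.

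\section{Single-evaluation schemes}\label{sec:scheme}

In this section, we set up the class of schemes and prove two simple lemmas. Throughout, $d$ is fixed, $B_r$ is the ball of radius $r$ about the origin, and
\[
\delta:=\sqrt{dh}=1/L_h .
\]
The positive constants $c,C$ may change from line to line and never depend on $h$.

\begin{assumption}\label{ass:U}
The potential $U$ is smooth, and there are positive constants $C,\ell,R,\mu,b_0$ such that $b=-\nabla U$ satisfies the following.
\begin{enumerate}[(a)]
\item For all $x$, $|b(x)|+|\nabla^2b(x)|\le C(1+|x|^\ell)$ and $|\nabla b(x)|\le C(1+|b(x)|)$.
\item For $|x|\ge R$, $x\cdot b(x)\le-\mu|x||b(x)|$ and $|b(x)|\ge b_0|x|$.
\end{enumerate}
\end{assumption}

These are the conditions of \cite[Assumption 4.1]{JLW} for the exact drift, with smoothness added and with the lower bound on $|b|$ strengthened to linear growth. They hold for every polynomial whose leading homogeneous part is positive away from the origin. By (b), $U(x)\ge c|x|^2-C$. We normalize $\min U=0$.

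\begin{definition}\label{def:scheme}
A single-evaluation scheme is a family of Borel probability kernels $Q_h(x,g;dy)$ from $\R^d\times\R^d$ to $\R^d$ such that, for every unit vector $e$,
\begin{equation}\label{eq:scaling}
\lim_{M\to\infty}\ \liminf_{h\to0}\ \inf_{|x|\le1,\,|g|\le1}\int\min\{(e\cdot y)^2,M\}\,Q_h(x,g;dy)\ge\frac2d .
\end{equation}
Its iteration is
\[
X_{k+1}=X_k+\delta Y_k,\qquad Y_k\sim Q_h\big(X_k,b^{\xi_k}(X_k);\cdot\big).
\]
\end{definition}

Condition \eqref{eq:scaling} says that, where the position and the drift are of order one, each component of the increment has mean square at least $2h$ to leading order. Some such condition is needed to fix the meaning of $h$. It holds for \eqref{eq:tsgld}, where $Y_k=\sqrt{2/d}\,\zeta_k+O(\sqrt h)$ on this set, and likewise for the schemes in \cite{BDMS19,LSZ25}.

A kernel may have one particular target built into it, so a lower bound must involve a family of targets. Fix any integer $s\ge3$ and any $\eta>0$, and let
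\[
\cU:=\big\{V(x)=U(Ox+w)+\phi(x):\ O\text{ orthogonal},\ w\in\R^d,\ \phi\in C_c^\infty,\ \|\phi\|_{C^s}\le\eta\big\},
\]
where $\|\phi\|_{C^s}=\max_{j\le s}\sup|\nabla^j\phi|$. Each $V\in\cU$ satisfies Assumption \ref{ass:U} with its own constants. Write $\pi_V=e^{-V}/Z_V$, and note that $e^{-\eta}\le Z_V/Z_U\le e^\eta$. Let $P_V$ be the transition kernel of the scheme run with the exact drift $-\nabla V$. With the Hellinger distance $d_H(\rho,\nu)^2=\int(\sqrt{d\rho}-\sqrt{d\nu})^2$, define
\begin{equation}\label{eq:bias}
\cB_h(V):=\inf_{\rho_0}\ \limsup_{k\to\infty}d_H(\rho_0P_V^k,\pi_V)^2,\qquad
\cE_h:=\sup_{V\in\cU}\cB_h(V).
\end{equation}
If the scheme commutes with rigid motions, as \eqref{eq:tsgld} does, the supremum may be restricted to $V=U+\phi$.

The relative entropy satisfies $\cH(\rho|\nu)\ge d_H(\rho,\nu)^2$, and the law $\rho_t$ of the diffusion converges to $\pi_V$ in total variation. Hence, for every initial law, $\cB_h(V)$ is a lower bound for both
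\[
\limsup_k\cH(\rho_0P_V^k|\pi_V)\qquad\text{and}\qquad\sup_k\cH(\rho_0P_V^k|\rho_{kh}).
\]
The second quantity is the error studied in \cite{JLW}. The exact drift is a degenerate random batch, so the lower bounds also apply when the worst case includes batches.

The first lemma shows that powers of $h$ can be absorbed by an arbitrarily small change of $\theta$ in $e^{-m(\theta L_h)}$.

\begin{lemma}\label{lem:m}
Suppose Assumption \ref{ass:U} holds and $1\le L\le L'$. Then
\[
m(L')\ge m(L)+c(L'-L),\qquad m(L)\le CL^2 .
\]
Moreover, $|b|$ takes every value in $[0,L]$ on the set $\{U\le m(L)\}$.
\end{lemma}

\begin{proof}
Start the flow $\dot x=b(x)$ at a point attaining $m(L')$. Since $\frac d{dt}U=-|b|^2$ and $U\ge0$, we have $\liminf_{t\to\infty}|b|=0$ along the flow. So $|b|$ takes every value in $(0,L']$ on $\{U\le m(L')\}$, and it vanishes at a minimizer of $U$. Taking $L'=L$ gives the last claim.

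As long as $|b|\ge1$, condition (a) gives $|\frac d{dt}|b||\le2C|b|^2=-2C\frac d{dt}U$. Thus $U$ has dropped by at least $(L'-L)/(2C)$ when $|b|$ first equals $L$. This is the first inequality. Finally, by (b), the first point of a ray from the origin at which $|b|\ge L$ has $|x|\le CL$. At that point, $U(x)\le U(0)+L|x|\le CL^2$.
\end{proof}

The second lemma converts a small bias into a small one-step residual. It needs no ergodicity.

\begin{lemma}\label{lem:residual}
Let $V\in\cU$, let $f$ be bounded and measurable, and put $G=P_Vf-f$. Then
\begin{align}
|\pi_V(G)|&\le2\sqrt{\cE_h}\,\|G\|_{L^2(\pi_V)}+\cE_h\|G\|_\infty,\label{eq:res1}\\
|\pi_V(G)|&\le4\sqrt{\cE_h}\,\|f\|_{L^2(\pi_V)}+4\cE_h\|f\|_\infty.\label{eq:res2}
\end{align}
\end{lemma}

\begin{proof}
We drop the index $V$. From $\rho-\pi=2\sqrt\pi(\sqrt\rho-\sqrt\pi)+(\sqrt\rho-\sqrt\pi)^2$, every bounded $F$ satisfies
\begin{equation}\label{eq:hell}
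|\rho(F)-\pi(F)|\le2d_H(\rho,\pi)\|F\|_{L^2(\pi)}+d_H(\rho,\pi)^2\|F\|_\infty .
\end{equation}
Let $\bar\rho_k=\rho_0P^k$. The numbers $\bar\rho_k(G)=\bar\rho_{k+1}(f)-\bar\rho_k(f)$ have Ces\`aro limit zero. Hence $|\pi(G)|\le\limsup_k|\bar\rho_k(G)-\pi(G)|$, and \eqref{eq:hell} with $F=G$ gives \eqref{eq:res1}.

Markov kernels do not increase $d_H$, so $d_H(\pi P,\pi)\le d_H(\pi,\bar\rho_k)+d_H(\bar\rho_{k+1},\pi)$. Therefore $d_H(\pi P,\pi)\le2\sqrt{\cE_h}$, and \eqref{eq:hell} with $\rho=\pi P$ and $F=f$ gives \eqref{eq:res2}.
\end{proof}

\section{Lower bounds for the sampling error}\label{sec:lower}

In this section, we first treat schemes with Gaussian increments, and then general schemes. The update rule is only measurable, so both proofs average over small tilts of the potential. For this purpose, fix $\chi\in C_c^\infty(\R^d)$ with $\chi=1$ on $B_1$, and fix $a_0\in(0,1]$ such that $x\mapsto\chi(x)\,a\cdot x$ has $C^s$ norm at most $\eta/2$ whenever $|a|\le a_0$.

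\subsection{The second-order barrier for Gaussian increments}

Consider the schemes
\begin{equation}\label{eq:gauss}
X_{k+1}=X_k+h\,\tau_h\big(X_k,b^{\xi_k}(X_k)\big)+\sqrt{2h}\,\zeta_k .
\end{equation}
We call the Borel maps $\tau_h$ a \emph{consistent taming rule} if $|\tau_h(x,g)|\le C(1+|x|+|g|)$ and $\tau_h(x,g)\to g$ locally uniformly as $h\to0$. No rate of convergence is required. This covers \eqref{eq:tsgld} for all choices of $\psi$, $\gamma$ and $\alpha$.

\begin{theorem}\label{thm:gauss}
Suppose Assumption \ref{ass:U} holds. There is $c>0$, depending only on $U,s,\eta$, such that for every consistent taming rule the scheme \eqref{eq:gauss} satisfies
\[
\liminf_{h\to0}h^{-2}\cE_h\ge c .
\]
\end{theorem}

\begin{proof}
We construct a combination of residuals from which the taming rule drops out. Fix a nonzero $\phi\in C_c^\infty(B_{1/2})$ with $\|\phi\|_{C^s}\le\min\{\eta,a_0\}/2$. Choose $w_1\in C_c^\infty(B_1)$ with $w_1=1$ on $B_{1/2}$, and $w_2\in C_c^\infty(B_{a_0/2})$ with $\int w_2=1$. For $t\in\{-1,0,1\}$ and $|a|\le a_0$, set
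\[
\Theta(x,p)=w_1(x)\,w_2(p-b(x)),\qquad
\lambda=-U+\chi\,a\cdot x+t\phi,\qquad
f=e^{-\lambda}\,\Theta(x,\nabla\lambda).
\]
Then $V=-\lambda\in\cU$. The functions $f$ are supported in $B_1$ and bounded in $C^6$.

Write $\tau=\tau_h(x,\nabla\lambda(x))$. Since $P_Vf(x)=(e^{h\Delta}f)(x+h\tau)$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
P_Vf-f=h(\tau\cdot\nabla f+\Delta f)+\frac{h^2}2\big(\tau\otimes\tau:\nabla^2f+2\tau\cdot\nabla\Delta f+\Delta^2f\big)+O\big(h^3(1+|\tau|)^3\big).
\end{equation}
We integrate this against $e^\lambda$. In the $h^2$ term, replacing $\tau$ with $\nabla\lambda$ costs $o(h^2)$. We then use $\int e^\lambda(\nabla\lambda\cdot\nabla F+\Delta F)=0$ for $F=f$ and $F=\Delta f$, together with
\[
\int e^\lambda\Delta^2f=\int e^\lambda(\nabla\lambda\otimes\nabla\lambda+\nabla^2\lambda):\nabla^2f .
\]
With $e_h(x,p):=(\tau_h(x,p)-p)/h$, we obtain, uniformly in $t$ and $a$,
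\[
h^{-2}\int e^\lambda(P_Vf-f)\,dx=\int e^\lambda\,e_h(x,\nabla\lambda)\cdot\nabla f\,dx-\frac12\int f\,\nabla^2:(e^\lambda\nabla^2\lambda)\,dx+o(1).
\]

Let $I(t)$ be the integral of the left side over $|a|\le a_0$. For $x\in B_1$, change variables from $a$ to $p=\nabla\lambda=b+t\nabla\phi+a$. The range of $p$ contains the support of $\Theta(x,\cdot)$, so
\begin{align*}
I(t)={}&\iint e_h(x,p)\cdot\big(\nabla_x\Theta-p\,\Theta+\nabla^2\lambda\,\nabla_p\Theta\big)\,dx\,dp\\
&-\frac12\iint\Theta\,\big(\Delta^2\lambda+2p\cdot\nabla\Delta\lambda+p\otimes p:\nabla^2\lambda+|\nabla^2\lambda|^2\big)\,dx\,dp+o(1).
\end{align*}
On $B_1$, the derivatives of $\lambda$ of order at least two are those of $-U+t\phi$. Thus every displayed integrand is affine in $t$, except the one containing $|\nabla^2\lambda|^2$. Consequently,
\[
I(1)+I(-1)-2I(0)=-\int|\nabla^2\phi|^2\,dx+o(1).
\]
On the other hand, \eqref{eq:taylor} shows that $\|P_Vf-f\|_{L^2(\pi_V)}\le Ch$ for small $h$, with $C$ independent of the taming rule. By \eqref{eq:res1}, $|I(t)|\le C(h^{-1}\sqrt{\cE_h}+h^{-2}\cE_h)$. Since $\int|\nabla^2\phi|^2>0$, the claim follows.
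\end{proof}

\subsection{The sharp barrier for arbitrary increments}

By Theorem \ref{thm:gauss}, going beyond $h^2$ requires a change of the noise. The next theorem limits what any such change can achieve.

\begin{theorem}\label{thm:lower}
Suppose Assumption \ref{ass:U} holds. For every single-evaluation scheme and every $\theta>1$,
\[
\cE_h\ge\exp\big(-m(\theta L_h)\big)\qquad\text{for all sufficiently small }h .
\]
\end{theorem}

The same proof identifies the schemes that reach this bound. Since $Q_h$ is only measurable, we describe its local averages. For $\omega\in C_c^\infty(B_1\times B_{a_0})$ and $p\in\R^d$, define
\[
Q_h^\omega(p;\cdot):=\iint\omega(x,a)\,Q_h(x,p+a;\cdot)\,dx\,da .
\]
We fix one probability density $\omega_0$ in this space and set $\bar Q_h(u;\cdot):=Q_h^{\omega_0}(L_hu;\cdot)$. Thus $u$ is the observed drift in units of $L_h$.

\begin{theorem}\label{thm:rigid}
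Suppose Assumption \ref{ass:U} holds. Let a single-evaluation scheme satisfy, for every $\theta\in(0,1)$, the bound $\cE_h\le e^{-m(\theta L_h)}$ for small $h$. Then every sequence $h\to0$ has a subsequence with the following property. There is a probability measure $\sigma$ on the unit sphere, with $\int v\,d\sigma=0$ and $\int v\otimes v\,d\sigma=I/d$, such that for every $|u|<1$ the measure $\bar Q_h(u;\cdot)$ converges weakly to the law of $Sv$, where
\[
S\sim\mathrm{Exp}(1)\quad\text{and}\quad v\sim(1+u\cdot v)\,\sigma(dv)\quad\text{are independent.}
\]
\end{theorem}

The limit law has mean $u/d$. For the drift $g=L_hu$, this corresponds to the mean increment $\delta u/d=hg$. In this sense an optimal scheme does not tame any drift below the level $L_h$.

\paragraph{Overview of the proof}
For a fixed test function $f$, the residual $\int e^{-V}(P_Vf-f)\,dx$ is a first-order integral functional of $V$. If the bias is much smaller than $e^{-m(\theta L_h)}$, this functional is almost unchanged by perturbations of $V$ near any point of energy at most $m(\theta L_h)$. Its second variation then shows that the kernel is asymptotically affine in $g$ for $|g|<\theta L_h$. Its first variation gives a divergence identity between the constant part and the linear part. An affine family of probability measures has limited slope. Together with the divergence identity, this bounds the second moment of the rescaled step by $2/\theta^2$, and \eqref{eq:scaling} then forces $\theta\le1$.

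\begin{proposition}\label{prop:affine}
Suppose Assumption \ref{ass:U} holds and $\theta>0$. Consider a sequence $h\to0$ along which, for every $\theta'\in(0,\theta)$, eventually $\cE_h\le e^{-m(\theta'L_h)}$. Then there are a subsequence, a probability measure $K$, and a Borel vector field $v$ with $|v|\le1/\theta$, such that
\begin{equation}\label{eq:limit}
\bar Q_h(u;dy)\to\big(1+u\cdot v(y)\big)K(dy)\quad\text{weakly, for every }|u|<\theta,
\end{equation}
and, for every bounded smooth $f$ with bounded gradient,
\begin{equation}\label{eq:div}
\int f\,dK-f(0)=\int\nabla f\cdot v\,dK .
\end{equation}
\end{proposition}

\begin{proof}
Fix $\theta_1\in(0,\theta)$, $f\in C_c^\infty(\R^d)$, $\varphi\in C_c^\infty(B_1)$, and a possibly signed weight $\omega\in C_c^\infty(B_1\times B_{a_0})$. Constants may depend on these choices. They are uniform in the drift value $g$, which ranges over $|g|\le\theta_1L_h$. We write $O(\delta^\infty)$ for a quantity that is $O(\delta^q)$ for every $q$.

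\textbf{Step 1}: A family of targets with small residuals.

By Lemma \ref{lem:m}, there is $x_g$ with $|b(x_g)|=|g|$ and $U(x_g)\le m(\theta_1L_h)$. The same lemma and the hypothesis for some $\theta'\in(\theta_1,\theta)$ give
\begin{equation}\label{eq:tiny}
e^{U(x_g)}\cE_h\le e^{-cL_h}=O(\delta^\infty).
\end{equation}
Choose an orthogonal matrix $O$ with $O^Tb(x_g)=g$, and put $\lambda(z)=U(x_g)-U(x_g+Oz)$. Then $\lambda(0)=0$ and $\nabla\lambda(0)=g$. By Assumption \ref{ass:U}(a) and Gr\"onwall's inequality,
\begin{equation}\label{eq:lambda}
|\nabla\lambda|+|\nabla^2\lambda|\le C(1+|g|)\le C/\delta\qquad\text{on }B_1 .
\end{equation}
Set
\[
r=\delta^4,\qquad t_0=r^s,\qquad\varphi_r(z)=r\varphi(z/r).
\]
For $|w|\le1$, $|a|\le a_0$ and $|t|\le t_0$, define
\[
\Lambda(z)=\lambda(z)+\chi(z)\,a\cdot z+t\varphi_r(z),\qquad V(x)=U(x_g)-\Lambda(x-w).
\]
Since $\|t\varphi_r\|_{C^s}\le Cr$, we have $V\in\cU$ for small $h$.

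Apply \eqref{eq:res2} to $f_w(x)=f((x-w)/\delta)$. On the support of $f_w$ we have $|x-w|\le C\delta$, and so $|\Lambda(x-w)|\le C$ by \eqref{eq:lambda}. Hence $\|f_w\|_{L^2(\pi_V)}\le Ce^{-U(x_g)/2}$. Multiplying \eqref{eq:res2} by $Z_Ve^{U(x_g)}$ and using \eqref{eq:tiny}, we find
\begin{equation}\label{eq:smallres}
\int e^{\Lambda(z)}\int\big[f(z/\delta+y)-f(z/\delta)\big]\,Q_h\big(z+w,\nabla\Lambda(z);dy\big)\,dz=O(\delta^\infty),
\end{equation}
uniformly in $w$, $a$ and $t$.

\textbf{Step 2}: Localization and averaging.

For $z\notin B_r$, the integrand in \eqref{eq:smallres} does not depend on $t$. This is where we use that the drift is evaluated only at the current point. Subtract the case $t=0$ and integrate against $\omega(w,a)$. This gives
\begin{equation}\label{eq:J}
J(t)-J(0)=O(\delta^\infty)\quad\text{for }|t|\le t_0,\qquad
J(t):=r^{-d}\int_{B_r}e^{\lambda+t\varphi_r}\,\Phi\big(z,\nabla\lambda+t\nabla\varphi_r\big)\,dz,
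\end{equation}
where
\[
\Phi(z,p):=\iint\omega(w,a)\,e^{a\cdot z}\int\big[f(z/\delta+y)-f(z/\delta)\big]\,Q_h(z+w,p+a;dy)\,dw\,da .
\]
After the substitution $x=z+w$, $g'=p+a$, the kernel becomes $Q_h(x,g';dy)$. The variables $z,p$ then appear only in $f$ and in the smooth weight $\omega(x-z,g'-p)e^{(g'-p)\cdot z}$. Therefore $\Phi$ is smooth, and
\begin{equation}\label{eq:Phibound}
|\nabla_z^i\nabla_p^j\Phi(z,p)|\le C_{ij}\,\delta^{-i}\qquad\text{for }|z|\le1,\ p\in\R^d .
\end{equation}
Write $A_f^\omega(p)=\int f(y)\,Q_h^\omega(p;dy)$ and $\omega^{(i)}=a_i\omega-\partial_{x_i}\omega$. The same substitution shows that
\begin{equation}\label{eq:PhiA}
\Phi(0,p)=A_f^\omega(p)-f(0)\iint\omega,\qquad
\partial_{z_i}\Phi(0,p)=\delta^{-1}A^\omega_{\partial_if}(p)+A_f^{\omega^{(i)}}(p)+\text{const},
\end{equation}
where the last term does not depend on $p$.

By \eqref{eq:lambda} and \eqref{eq:Phibound}, $|J'''|\le C$ on $[-1,1]$. Taylor's formula at $t=\pm t_0$ and \eqref{eq:J} then yield
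\begin{equation}\label{eq:variations}
|J'(0)|\le Ct_0^2,\qquad|J''(0)|\le Ct_0 .
\end{equation}

\textbf{Step 3}: The second variation.

On $B_r$ we have $|\varphi_r|\le Cr$ and $|\lambda|+|\nabla\lambda-g|\le Cr/\delta=C\delta^3$. Differentiating $J$ twice and using \eqref{eq:Phibound}, we get
\[
J''(0)=\nabla_p^2\Phi(0,g):\int\nabla\varphi\otimes\nabla\varphi\,dz+O(\delta^3).
\]
The matrices $\int\nabla\varphi\otimes\nabla\varphi$ span the symmetric matrices. Indeed, a radial bump composed with an invertible matrix $T$ gives a positive multiple of $T^TT$. Using finitely many $\varphi$ in \eqref{eq:variations}, we conclude that
\begin{equation}\label{eq:hessian}
|\nabla^2A_f^\omega(g)|=|\nabla_p^2\Phi(0,g)|\le C\delta^3\qquad\text{for all }|g|\le\theta_1L_h .
\end{equation}
By Taylor's formula,
\begin{equation}\label{eq:almostaffine}
A_f^\omega(L_hu)=A_f^\omega(0)+\delta^{-1}u\cdot\nabla A_f^\omega(0)+O(\delta)\qquad\text{for }|u|\le\theta_1 .
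\end{equation}
Since $|A_f^\omega|\le C$, this also shows that
\begin{equation}\label{eq:slope}
|\nabla A_f^\omega(0)|\le C\delta .
\end{equation}

\textbf{Step 4}: The first variation.

Take $g=0$, $\omega=\omega_0$ and $\int\varphi=1$. Integration by parts gives
\[
J'(0)=r^{-d}\int_{B_r}\varphi_r\,e^\lambda\Big[\Phi-\sum_i\partial_{z_i}\partial_{p_i}\Phi-\nabla\lambda\cdot\nabla_p\Phi-\nabla^2\lambda:\nabla_p^2\Phi\Big](z,\nabla\lambda(z))\,dz .
\]
Now $|\nabla^2\lambda|\le C$ and $|\nabla\lambda|\le Cr$ on $B_r$. By \eqref{eq:Phibound} and \eqref{eq:hessian}, the last two terms in the bracket are $O(\delta^3)$. In the first two terms, replacing $(z,\nabla\lambda)$ with $(0,0)$ and $e^\lambda$ with $1$ costs $O(r\delta^{-2})=O(\delta^2)$. Since $r^{-d}\int\varphi_r=r$ and $|J'(0)|\le Cr^2$, it follows that
\[
\Phi(0,0)-\sum_i\partial_{z_i}\partial_{p_i}\Phi(0,0)=O(\delta^2).
\]
Insert \eqref{eq:PhiA}, and apply \eqref{eq:slope} to the weights $\omega_0^{(i)}$. We obtain
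\begin{equation}\label{eq:almostdiv}
A_f^{\omega_0}(0)-f(0)=\sum_i\delta^{-1}\partial_iA^{\omega_0}_{\partial_if}(0)+O(\delta).
\end{equation}

\textbf{Step 5}: Passing to the limit.

Let $e_1,\dots,e_d$ be the standard basis. Along a subsequence, $\bar Q_h(0;\cdot)$ and $\bar Q_h(\frac\theta2e_i;\cdot)$ converge vaguely to measures of mass at most one. Denote these by $K$ and $K+\frac\theta2M_i$, and put $M=(M_1,\dots,M_d)$. By \eqref{eq:almostaffine},
\[
\delta^{-1}\partial_iA_f^{\omega_0}(0)\to\int f\,dM_i\qquad\text{for every }f\in C_c^\infty .
\]
As $\theta_1<\theta$ is arbitrary, \eqref{eq:almostaffine} now shows that $\bar Q_h(u;\cdot)\to K+u\cdot M$ vaguely for every $|u|<\theta$. All these limits are nonnegative. Hence $M=vK$ for a vector field $v$, and using a countable dense set of $u$ we may take $|v|\le1/\theta$.

Equation \eqref{eq:almostdiv} gives \eqref{eq:div} for $f\in C_c^\infty$. Applying it to $f(y)\chi(y/j)$ and letting $j\to\infty$ extends it to the stated class. The choice $f=1$ shows that $K$ has mass one. The measures $K\pm u\cdot M$ have mass at most one and average to $K$, so they also have mass one. The vague convergence is therefore weak convergence.
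\end{proof}

It remains to solve an extremal problem for the identity \eqref{eq:div}.

\begin{lemma}\label{lem:extremal}
Let $Y$ have law $K$, where \eqref{eq:div} holds with $|v|\le1/\theta$. Then $\E|Y|^2\le2/\theta^2$. If $\theta=1$ and $\E|Y|^2=2$, then $|Y|\sim\mathrm{Exp}(1)$ is independent of $Y/|Y|$, and $v(Y)=Y/|Y|$ almost surely.
\end{lemma}

\begin{proof}
We apply \eqref{eq:div} to $j\tanh(F/j)$ and let $j\to\infty$. First take $F(y)=\sqrt{\epsilon^2+|y|^2}$. Its gradient vanishes at the origin and has norm at most one. Letting $\epsilon\to0$ gives
\[
\E|Y|\le\theta^{-1}\,\PP(Y\ne0).
\]
Next take $F(y)=|y|^2$. Monotone convergence on the left of \eqref{eq:div} and dominated convergence on the right give
\[
\E|Y|^2=2\,\E[Y\cdot v(Y)]\le2\theta^{-1}\E|Y|\le2\theta^{-2}\,\PP(Y\ne0).
\]
This proves the bound. In the case of equality with $\theta=1$, it also shows that $Y\ne0$ and $v(Y)=Y/|Y|$ almost surely.

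In that case, use $f(y)=F_1(|y|)F_2(y/|y|)$ in \eqref{eq:div}, with $F_1\in C_c^\infty(0,\infty)$ and $F_2$ smooth. The signed measure $\nu(dt)=\E[F_2(Y/|Y|);\,|Y|\in dt]$ satisfies $\int(F_1-F_1')\,d\nu=0$. This means $\nu'=-\nu$ in the sense of distributions on $(0,\infty)$. Hence $\nu(dt)=\E[F_2(Y/|Y|)]\,e^{-t}dt$, which is the remaining claim.
\end{proof}

With these results, both theorems follow quickly.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose the bound fails along a sequence $h\to0$. Since $m$ is nondecreasing, Proposition \ref{prop:affine} applies with the given $\theta>1$. By \eqref{eq:scaling} and the weak convergence $\bar Q_h(0;\cdot)\to K$,
\begin{equation}\label{eq:Kvar}
\int(e\cdot y)^2\,K(dy)\ge2/d\qquad\text{for every unit vector }e .
\end{equation}
Summing over a basis gives $\int|y|^2dK\ge2>2/\theta^2$. This contradicts Lemma \ref{lem:extremal}.
\end{proof}

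\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Proposition \ref{prop:affine} applies with $\theta=1$, and \eqref{eq:Kvar} holds as before. We are therefore in the equality case of Lemma \ref{lem:extremal}. Let $\sigma$ be the law of $Y/|Y|$. Then \eqref{eq:limit} is the claimed convergence. All the limits have mass one, so $\int v\,d\sigma=0$. By \eqref{eq:Kvar}, $\int v\otimes v\,d\sigma\succeq I/d$. Both sides have trace one, so they are equal.
\end{proof}

\begin{remark}
Suppose $d\ge2$ and $\bar Q_h(0;\cdot)$ converges weakly to a law with bounded density, as for a skew-symmetric scheme built on Gaussian noise. Then the bound of Theorem \ref{thm:lower} holds for every $\theta>0$. Otherwise, \eqref{eq:div} with $f(y)=\chi(y/\epsilon)$ would give $1\le C\epsilon^{d-1}$ for all small $\epsilon$.
\end{remark}

\section{A matching relative entropy bound for a cut-off scheme}\label{sec:upper}

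In this section, we show that the kernel found in Theorem \ref{thm:rigid} attains the lower bound. We take the tamed drift of \eqref{eq:tsgld} with $\alpha=1/2$, $\gamma=\sqrt d$ and the sharp cut-off $\psi(t)=(t-1)_+$, that is,
\[
b^{\xi,h}=\frac{b^\xi}{\max\{1,\delta|b^\xi|\}} .
\]
At each step, independently draw a batch $\xi_k$, a uniform unit vector $v_k$, and $S_k\sim\mathrm{Exp}(1)$. Then set
\begin{equation}\label{eq:optimal}
X_{k+1}=X_k\pm\delta S_kv_k\qquad\text{with probabilities}\quad\tfrac12\big(1\pm\delta\,v_k\cdot b^{\xi_k,h}(X_k)\big).
\end{equation}
Given $X_k$ and $\xi_k$, the increment has mean $h\,b^{\xi_k,h}(X_k)$ and second moment $2hI$, and \eqref{eq:scaling} holds. The chain is a velocity jump process with constant jump rate, observed at its jump times. Such a process preserves $\pi$ when the cut-off is never active, by the mechanism of \cite{BFR19,MRZ20}.

For the batches we use the bounded noise condition of \cite[Assumption 4.1(b)]{JLW}. They need not be smooth.

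\begin{assumption}\label{ass:batch}
The map $(\xi,x)\mapsto b^\xi(x)$ is measurable, $\E_\xi b^\xi=b$, and $\Sigma:=\sup_{\xi,x}|b^\xi(x)-b(x)|<\infty$. The initial law satisfies $\int e^{|x|}d\rho_0<\infty$.
\end{assumption}

\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{ass:U} and \ref{ass:batch} hold, and let $\bar\rho_k$ be the law of $X_k$ in \eqref{eq:optimal}. For every $\theta\in(0,1)$ and all sufficiently small $h$,
\begin{equation}\label{eq:upper}
\cH(\bar\rho_k|\pi)\le C\log(1/h)\,e^{-ckh}+\exp\big(-m(\theta L_h)\big)\qquad\text{for all }k\ge d+1 .
\end{equation}
Moreover, $\cE_h\le\exp(-m(\theta L_h))$ for small $h$. This remains true if $d_H^2$ is replaced by $\cH$ in \eqref{eq:bias}.
\end{theorem}

For polynomial potentials, the two bounds give the exact exponential rate.

\begin{corollary}\label{cor:poly}
Let $U$ be a polynomial of degree $n\ge2$ whose leading homogeneous part $U_n$ is positive away from the origin. Put $\kappa=\min\{U_n(x):|\nabla U_n(x)|=1\}$. Every single-evaluation scheme satisfies
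\[
\limsup_{h\to0}\ (dh)^{\frac n{2(n-1)}}\log\frac1{\cE_h}\le\kappa .
\]
For the scheme \eqref{eq:optimal}, the limit exists and equals $\kappa$.
\end{corollary}

\begin{proof}
As $|x|\to\infty$, both $U/U_n$ and $|\nabla U|/|\nabla U_n|$ tend to one. By homogeneity, $m(L)=(\kappa+o(1))L^{n/(n-1)}$. Now let $\theta\to1$ in Theorems \ref{thm:lower} and \ref{thm:upper}.
\end{proof}

For $U=|x|^4/4-|x|^2/2$ we have $\kappa=1/4$, which is the example in Section \ref{sec:intro}. For a polynomial as in Corollary \ref{cor:poly}, \eqref{eq:upper} also shows that $O(\log^{3-2/n}(1/\varepsilon))$ steps suffice to reach relative entropy $\varepsilon$.

\paragraph{Overview of the proof}
The one-step defect $\pi P-\pi$ consists of the taming error alone. A mixing estimate that is uniform in $h$ turns this into a long-time bound in total variation. Bounds on the density and on the tails then give the relative entropy estimate.

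\subsection{Auxiliary results}

Let $K_*$ be the law of $S_kv_k$. Its density is proportional to $|y|^{1-d}e^{-|y|}$. Write $\hat y=y/|y|$ and $\bar b=\E_\xi b^{\xi,h}$. The transition kernel of \eqref{eq:optimal} is
\begin{equation}\label{eq:kernel}
Pf(x)=\int f(x+\delta y)\big(1+\delta\,\bar b(x)\cdot\hat y\big)K_*(dy).
\end{equation}
Let $\cW(x)=\exp\sqrt{1+|x|^2}$, a Lyapunov function of the type used in \cite[Lemma 4.1]{JLW}. For a signed measure $\nu$, put $\|\nu\|_1=|\nu|(\R^d)$ and $\|\nu\|_{\cW}=\int\cW\,d|\nu|$.

\begin{lemma}\label{lem:defect}
Suppose Assumptions \ref{ass:U} and \ref{ass:batch} hold. For small $h$,
\[
\|\pi P-\pi\|_1\le\delta\int|\bar b-b|\,d\pi\le h^{-C}e^{-m(L_h-\Sigma)} .
\]
\end{lemma}

\begin{proof}
Let $f\in C_c^\infty$. Integration by parts in the radial variable gives
\[
\int f(x+\delta y)\,K_*(dy)-f(x)=\delta\int\nabla f(x+\delta y)\cdot\hat y\,K_*(dy).
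\]
Integrate against $\pi$, integrate by parts in $x$, and use $\nabla\pi=b\pi$. Together with \eqref{eq:kernel}, this yields
\[
\pi(Pf-f)=\delta\iint f(x+\delta y)\,(\bar b-b)(x)\cdot\hat y\,K_*(dy)\,\pi(dx),
\]
which proves the first inequality.

Where $|b|\le L_h-\Sigma$, no batch is tamed and $\bar b=b$. Elsewhere, $U\ge m(L_h-\Sigma)$ and $|\bar b-b|\le|b|+\Sigma$. The region $|x|\le L_h^2$ therefore contributes at most $h^{-C}e^{-m(L_h-\Sigma)}$. Since $U\ge c|x|^2-C$, its complement contributes at most $Ce^{-cL_h^4}$. This is smaller, because $m(L_h-\Sigma)\le CL_h^2$.
\end{proof}

\begin{lemma}\label{lem:mixing}
Suppose Assumptions \ref{ass:U} and \ref{ass:batch} hold. For small $h$, all $k\ge0$, and all signed measures $\nu$ of total mass zero,
\[
P^k\cW\le\cW+C,\qquad\|\nu P^k\|_{\cW}\le Ce^{-ckh}\|\nu\|_{\cW}.
\]
\end{lemma}

This is a Harris-type estimate, and its proof is in Appendix \ref{app:mixing}.

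\subsection{Proof of the relative entropy bound}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\textbf{Step 1}: Total variation.

Let $\varepsilon_h$ be the right side in Lemma \ref{lem:defect}. By Lemma \ref{lem:m}, $\varepsilon_h\to0$ and $\log(1/\varepsilon_h)\le C/h$. We write
\[
\bar\rho_k-\pi=(\rho_0-\pi)P^k+\sum_{j<k}(\pi P-\pi)P^j .
\]
By Lemmas \ref{lem:defect} and \ref{lem:mixing}, the $j$th summand has $\|\cdot\|_1$ norm at most $\min\{\varepsilon_h,Ce^{-cjh}\}$. The sum of these bounds is at most $Ch^{-1}\varepsilon_h\log(1/\varepsilon_h)$. Hence
\begin{equation}\label{eq:tv}
\|\bar\rho_k-\pi\|_1\le CD_k,\qquad D_k:=\max\big\{e^{-ckh},\ h^{-C}e^{-m(L_h-\Sigma)}\big\}\le1 .
\end{equation}

\textbf{Step 2}: A bound on the density.

Since $\delta|\bar b|\le1$, the kernel $P$ is at most twice the kernel of the random walk with steps $\delta Y$, $Y\sim K_*$. The density of $K_*$ lies in $L^{(d+1)/d}$. By Young's inequality, its $(d+1)$-fold convolution is bounded. Thus $\bar\rho_k\le C\delta^{-d}$ for $k\ge d+1$.

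\textbf{Step 3}: Relative entropy.

The quantity $\rho\log(\rho/\pi)-\rho+\pi$ is at most $\pi-\rho$ where $\rho\le\pi$. It is at most $(\rho-\pi)\log(\rho/\pi)$ where $\rho>\pi$. By Step 2,
\[
\cH(\bar\rho_k|\pi)\le\int|\bar\rho_k-\pi|\,\big(C\log(1/h)+U\big)\,dx .
\]
We have $U\le C(1+|x|)^{\ell+1}$, and $\bar\rho_k(\cW)+\pi(\cW)\le C$ by Lemma \ref{lem:mixing}. Splitting the integral at $|x|=T\ge1$ and using \eqref{eq:tv} gives
\[
\cH(\bar\rho_k|\pi)\le C\big(\log(1/h)+T^{\ell+1}\big)D_k+Ce^{-T/2}.
\]
Take $T=1+2\log(1/D_k)$. After changing the constants, we obtain
\[
\cH(\bar\rho_k|\pi)\le C\log(1/h)\,e^{-ckh}+h^{-C}e^{-m(L_h-\Sigma)} .
\]
By Lemma \ref{lem:m}, $m(L_h-\Sigma)\ge m(\theta L_h)+c((1-\theta)L_h-\Sigma)$. This proves \eqref{eq:upper}.

\textbf{Step 4}: Uniformity over $\cU$.

The scheme commutes with rigid motions, so it suffices to consider $V=U+\phi$. Its drift differs from $b$ by at most $\eta$, and $e^{-2\eta}\le\pi_V/\pi\le e^{2\eta}$. The proofs of Lemmas \ref{lem:defect} and \ref{lem:mixing} and Steps 1--3 therefore apply to $V$, with $\Sigma+\eta$ in place of $\Sigma$ and with constants independent of $\phi$. Letting $k\to\infty$ gives the last two claims.
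\end{proof}

\section{Conclusion and discussion}\label{sec:discussion}

Under Assumption \ref{ass:U}, we have determined the best worst-case sampling error of Markov schemes that evaluate the drift once per step, at the current point. With the Gaussian increments of T-SGLD, the order $2-\epsilon$ of \cite{JLW} cannot be raised above $2$ by any consistent taming rule. With general increments, the optimal error is $\exp(-m((1+o(1))/\sqrt{dh}))$. This is the error left by a cut-off at level $1/\sqrt{dh}$, and bounded batch noise does not change it.

We close with the limits of these results. The lower bounds are worst-case statements, and the bad perturbation may depend on $h$. They do not cover schemes that evaluate the target at further points, use derivatives of the drift, or keep a memory such as a momentum. Some restriction of this kind is necessary, since Metropolis-adjusted chains have no bias. Theorem \ref{thm:upper} bounds the distance to $\pi$, and it does not assert that the law of the diffusion at finite times is approximated to the same accuracy. Finally, all limits are taken in fixed dimension. It would be interesting to find the corresponding barrier when $d$ grows as $h\to0$, and for kinetic schemes.

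\appendix
\section{Proof of Lemma \ref{lem:mixing}}\label{app:mixing}

\textbf{Step 1}: The Lyapunov inequality.

The operator norm of $\nabla^2\cW$ is at most $2\cW$, and $\cW(x+y)\le e^{|y|}\cW(x)$. For $\delta\le1/2$ we have $\E[S_k^2e^{\delta S_k}]\le16$. Taylor's formula then gives
\[
P\cW(x)\le\cW(x)\Big(1+h\,\frac{x\cdot\bar b(x)}{\sqrt{1+|x|^2}}+16\,dh\Big).
\]
By Assumption \ref{ass:U}(b) and $|b^\xi-b|\le\Sigma$, every batch satisfies $x\cdot b^\xi\le-\frac\mu2|x||b^\xi|$ and $|b^\xi|\ge b_0|x|/2$ for large $|x|$. For such $x$,
\[
\frac{x\cdot\bar b(x)}{\sqrt{1+|x|^2}}\le-\frac\mu4\min\{b_0|x|/2,\ L_h\}.
\]
For small $h$, the right side is at most $-(16d+1)$ outside a ball that does not depend on $h$. Inside this ball, $|\bar b|\le C$. Hence $P\cW\le(1-h)\cW+C_1h$ for some $C_1>0$, and so $P^k\cW\le(1-h)^k\cW+C_1$. This proves the first claim. For $N=\lceil1/h\rceil$, it gives $P^N\cW\le\frac12\cW+C_1$.

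\textbf{Step 2}: Overlap after unit time.

We claim that there is $c_0>0$ such that, for small $h$ and every Borel set $A$,
\begin{equation}\label{eq:overlap}
P^N(x,A)+P^N(x',A^c)\ge c_0\qquad\text{whenever }\cW(x)+\cW(x')\le8C_1 .
\end{equation}
Let $P_0$ be the kernel \eqref{eq:kernel} with $\bar b=0$. We use Prokhorov's theorem: normalized sums of i.i.d.\ centered random vectors with a density and finite covariance converge to their Gaussian limit in total variation (see \cite{BC16}). It shows that $P_0^N(x,\cdot)$ converges in total variation to the Gaussian law with mean $x$ and covariance $2I$, uniformly in $x$. So \eqref{eq:overlap} holds for $P_0$ with some constant $4c_1>0$. By symmetry, we may assume $P_0^N(x,A)\ge2c_1$.

Let $\PP_0$ and $\PP$ be the laws of the two chains started at $x$. By Doob's inequality, there is $R_1$, independent of $h$, such that the walk leaves $B_{R_1}$ by time $N$ with $\PP_0$-probability at most $c_1$. Let $F$ be the event that the path stays in $B_{R_1}$ and ends in $A$. Then $\PP_0(F)\ge c_1$ and $\PP(F)=\E_0[\Gamma1_F]$, where
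\[
\Gamma=\prod_{k<N}\big(1+\delta\,1_{B_{R_1}}(X_k)\,\bar b(X_k)\cdot\hat Y_k\big).
\]
Under $\PP_0$, the direction $\hat Y_k$ is centered and independent of the past. Since $(1+t)^{-1}\le1-t+2t^2$ for $|t|\le1/2$, we get $\E_0\Gamma^{-1}\le(1+C\delta^2)^N\le C$. The Cauchy--Schwarz inequality gives $c_1^2\le\PP(F)\,\E_0\Gamma^{-1}$, which proves \eqref{eq:overlap}.

\textbf{Step 3}: Contraction.

We follow the argument of Hairer and Mattingly \cite{HM11}. Put $\epsilon=c_0/(2C_1)$, $\|\nu\|_*=\int(1+\epsilon\cW)\,d|\nu|$ and $w=\cW(x)+\cW(x')$. Steps 1 and 2 give
\[
\|P^N(x,\cdot)-P^N(x',\cdot)\|_*\le
\begin{cases}
2-c_0+\frac12\epsilon w,&w\le8C_1,\\
2+\frac34\epsilon w,&w>8C_1 .
\end{cases}
\]
In the second case $\epsilon w>4c_0$. So in both cases the right side is at most $\varrho(2+\epsilon w)$, with $\varrho<1$ depending only on $c_0$. For $\nu\neq0$ of total mass zero, integrate this bound against $\nu^+(dx)\nu^-(dx')/\nu^+(\R^d)$. We obtain $\|\nu P^N\|_*\le\varrho\|\nu\|_*$. The norms $\|\cdot\|_*$ and $\|\cdot\|_{\cW}$ are equivalent, and $P^j\cW\le(1+C_1)\cW$ for all $j$. Iterating proves the second claim. \qed

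\end{document}
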